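# Exponential-Time Hardness of Approximating the Outcome of Multi-Objective Proximal Algorithms: Application to Distributive Justice Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask whether one can predict how the multi-objective proximal method divides a cake among groups. The objectives are maxima of rational affine functions, the coefficients are written in binary, and the dimension is part of the input. For two groups and exact steps, deciding which group ends with the larger share is EXPTIME-complete, even if the winner is known to receive 99% of the cake. Moreover, no polynomial-time algorithm locates the final point within any fixed relative error smaller than one. For one group, in contrast, every fixed positive relative error is achievable in polynomial time. For four groups, hardness holds for all inexact runs at once: the winner does not depend on the weights, parameters, proximal distances or subgradient errors, as long as these respect prescribed bounds.

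**Keywords** Multi-objective · Inexact proximal · Improving set · Distributive justice · Computational complexity

**Mathematics Subject Classification** 90C29 · 90C60 · 68Q17

## 1 Introduction

We study how hard it is to predict, even roughly, the outcome of a multi-objective proximal method. The question is suggested by the model of distributive justice of Bento, Ferreira, Soubeyran and Sousa Júnior [1]. There, a society is divided into groups, and the loss of a group is that of its worst-off member. In each period an institution weights the groups and takes a proximal step, which must stay in the improving set of Bonnel et al. [2]. Thus, every group can veto a change that harms it. With one convex objective, all solutions have the same value, and it matters little which one is found. With several, different Pareto points are different divisions of the cake. Can a group tell in advance what share the process will give it?

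The theory of multi-objective proximal methods studies the optimality of limit points [1–4] and the speed at which optimality is approached [5]. We know of no work on the complexity of determining which Pareto point is selected. Such questions have been studied for other algorithms. Predicting the path or the output of the simplex method is PSPACE-complete for suitable pivot rules [6,7], and online gradient descent can simulate polynomial-space computations [8]. The closest result we know is that of Balaji et al. [9]: finding an optimal first action by value iteration, for a horizon given in binary, is EXPTIME-complete. Our problem has no prescribed horizon, and our lower bounds tolerate a large error in the answer and, with four groups, large errors in each step.

We consider the simplest case of the model, in which every member has an affine loss. Each exact step is then a convex quadratic program, and a Pareto point can be found by linear programming. The share of a group is its gain divided by the largest gain it could obtain without harming the others. We prove three results.

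- **Two groups.** For exact Euclidean steps with constant weights, it is EXPTIME-complete to decide which group receives almost the whole cake (Theorem 4.1). It is EXPTIME-hard to approximate the final point within any fixed relative error below one, which is the error of the starting point itself (Corollary 4.1). Hence, unconditionally, neither task can be done in polynomial time.
- **Four groups.** The same all-or-nothing gap holds simultaneously for every inexact and adaptive run whose data obey prescribed bounds, including a positive lower bound on the weight of the first group (Theorem 4.2). The errors need not tend to zero.
- **One group.** The final point can be approximated within relative error $\epsilon$ in time polynomial in the input size and $1/\epsilon$ (Proposition 4.1). This follows from classical estimates and shows that the vetoes are responsible for the inapproximability.

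We borrow the simulation of Turing machines by piecewise affine maps [10,11], the evaluation of circuits through geometrically decreasing penalties (see, e.g., [12]), and polyhedra with exponentially long parametric paths [13]. A growing offset, which we use to make the stored values decrease, appears for a related purpose in [9]. The new ingredient is the use of a veto as an exact memory.

The paper proceeds as follows. Section 2 recalls the method and gives an exponential upper bound. Section 3 contains the tools for building instances. The main results are stated and proved in Sect. 4 and interpreted in Sect. 5. Section 6 discusses their limits.

## 2 Notation and Preliminary Results

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for its closed unit ball, $\mathbf 1$ for the vector of ones and $\preceq$ for the componentwise order. EXPTIME is the class of languages decidable in time $2^{N^{O(1)}}$ on inputs of size $N$. It strictly contains P [14].

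A function is *polyhedral* if it is given as the maximum of a finite list of affine functions with rational coefficients written in binary. A sum of boundedly many such functions can be put in this form in polynomial time, and a rational Lipschitz constant can be read from the list.

An *instance* consists of a map $F=(f_1,\dots,f_m)$ on $\mathbb R^n$, whose components are polyhedral and bounded below, and a point $x^0\in\mathbb Q^n$ that is not a weak Pareto point. Such maps satisfy assumptions A1 and A2 of [1], and their Pareto–Clarke critical points are the weak Pareto points. Put $\Omega_k:=\{x: F(x)\preceq F(x^k)\}$. For a proximal distance $d$ on $\mathbb R^n$, method (9) of [1] chooses $x^{k+1}\in\Omega_k$ with

$$0\in\partial\langle F(\cdot),z^k\rangle(x^{k+1})+2\gamma_k\nabla_1d(x^{k+1},x^k)+N_{\Omega_k}(x^{k+1})+\varepsilon_k\mathbb B. \tag{1}$$

Here $z^k\succeq0$, $\|z^k\|_1=1$ and $\gamma_k>0$. Once a weak Pareto point is reached, the sequence stays there.

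The *basic run* uses $d(x,x')=\frac12\|x-x'\|^2$, $z^k=\mathbf 1/m$, $\gamma_k=1/(2m)$ and exact steps:

$$x^{k+1}=\operatorname{argmin}\Big\{\sum_{j}f_j(x)+\tfrac12\|x-x^k\|^2:\ x\in\Omega_k\Big\}. \tag{2}$$

Other constant positive rational weights and parameters reduce to (2) by rescaling the $f_j$.

The finite termination argument below is standard for polyhedral problems; cf. [17].

**Proposition 2.1** *There is a polynomial $P$ such that the basic run of an instance of size $N$ stops within $2^{P(N)}$ steps, at a point $x^\infty$ that can be computed exactly in time $2^{P(N)}$. Moreover, $\|x^\infty-x^0\|\le2\|x-x^0\|$ whenever $F(x)\preceq F(x^\infty)$.*

*Proof* Since $\Omega_k$ is a polyhedron, the optimality conditions for (2) give

$$x^k-x^{k+1}=\sum_j\mu_jg_j,\qquad \mu_j\ge1,\quad g_j\in\partial f_j(x^{k+1}). \tag{3}$$

If $x^{k+1}$ is not a weak Pareto point, the convex hull of the gradients active at $x^{k+1}$ does not contain $0$. Its $\ell^1$-distance to $0$ is the value of a linear program of polynomial size, and so is at least $2^{-N^{O(1)}}$ [15]. By (3), $\|x^{k+1}-x^k\|\ge2^{-N^{O(1)}}$. Each step lowers $\sum_jf_j$ by at least $\frac12\|x^{k+1}-x^k\|^2$, and the total decrease is at most $2^{N^{O(1)}}$. This bounds the number of steps.

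With epigraph variables, (2) is a convex quadratic program, solvable in time polynomial in its size [16]. Once the active constraints are fixed, its optimality conditions form a linear system. The matrix of this system comes from the instance, its right-hand side is affine in $(x^k,F(x^k))$, and all its solutions have $x=x^{k+1}$. By Cramer's rule, the size of the iterate, written over a common denominator, grows by at most $N^{O(1)}$ bits per step. The stopping test is a linear program. This proves the time bound.

Finally, if $F(x)\preceq F(x^\infty)$, then (3) gives $\langle x^k-x^{k+1},x-x^{k+1}\rangle\le0$. Hence $\|x^k-x\|$ is nonincreasing, and the last assertion follows. $\square$

## 3 A Framework for Building Distributive Justice Programs

We measure gains with the normalization of Kalai and Smorodinsky [18].

**Definition 3.1** The *stake* of group $j$ is $W_j:=f_j(x^0)-\min_{\Omega_0}f_j>0$. Its *share* at $x\in\Omega_0$ is $s_j(x):=(f_j(x^0)-f_j(x))/W_j$. An instance is a *cake instance* if the share vectors of the weak Pareto points in $\Omega_0$ form exactly the unit simplex.

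Shares never decrease along a run, and they are unchanged when an objective is rescaled.

Our variables will be $x=(\tau,y,u,w)$, where $\tau\in\mathbb R$ and $w=(w_2,\dots,w_m)$. Let $\Phi$ be polyhedral, with $\Phi\to-\infty$ when $\tau\to+\infty$ and the other variables are fixed. Let $\Phi(x^0)=0$ and $w^0=0$. For rational $V,W>0$, define

$$f_1:=\max\Big\{\Phi,\,-V,\,-V-\frac VW\sum_{j\ge2}w_j\Big\},\qquad f_j:=\max\{w_j,-W\}\quad(j\ge2). \tag{4}$$

Put $\tilde F:=(\Phi,w_2,\dots,w_m)$, so that $\tilde F\preceq F$. We call $x$ *unsaturated* if

$$\tilde F(x)\preceq0\qquad\text{and}\qquad-\frac{\Phi(x)}V-\sum_{j\ge2}\frac{w_j}W<1.$$

**Lemma 3.1** *The pair $(F,x^0)$ is a cake instance with stakes $V,W,\dots,W$ and $F(x^0)=0$. An unsaturated point is not a weak Pareto point, and $F=\tilde F$ near it.*

*Proof* At an unsaturated point, the first entry of each maximum in (4) is strictly the largest. In particular, $F(x^0)=0$. By (4), $f_1/V+\sum_{j\ge2}f_j/W\ge-1$ everywhere. Conversely, given $s$ in the unit simplex, take $w_j=-Ws_j$ and $\tau$ large. Then $F(x)=-(Vs_1,Ws_2,\dots,Ws_m)$. Thus, the stakes are as stated, and $x\in\Omega_0$ is a weak Pareto point exactly when its shares add up to one. $\square$

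The next lemma is a version of the simulations in [10,11].

**Lemma 3.2** *Let $\mathcal A\in\mathrm{EXPTIME}$. There is a function $\phi:\mathbb R^2\to[0,1]$, which is a difference of polyhedral functions, with the following property. From a word $\omega$ one can compute in polynomial time rationals $a_1,a_2\in[0,1]$ and an integer $2^q$ such that the sequence*

$$a_i:=\phi(a_{i-1},a_{i-2}),\qquad i\ge3,$$

*satisfies $a_i=a$ for all $i\ge2^q$, where $a=1$ if $\omega\in\mathcal A$ and $a=0$ otherwise.*

*Proof* Cut the tape of a machine for $\mathcal A$ at the head and insert idle moves. This gives, with constant slowdown, a machine that works alternately on two stacks. A move pops one letter, pushes a bounded word and changes the state. We regard stacks as infinite words that are eventually blank.

Let $\xi_2$ be the initial state followed by one stack, and let $\xi_1$ be any state followed by the stack used first. For $i\ge3$, let $\xi_i$ be the state after the next move, followed by the stack used in that move. Then $\xi_i$ is obtained from $\xi_{i-2}$ by replacing its first two letters with a word determined by them and by the first letter of $\xi_{i-1}$.

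Identify the $b$ states and tape symbols with the odd digits in base $2b+1$, and encode a word by the number in $[0,1]$ with these digits. The codes of $\xi_1,\xi_2$ are rationals of polynomial size. Words with the same first two letters have their codes in one of finitely many disjoint closed subintervals of $]0,1[$. On a product of two such intervals, the code of $\xi_i$ is an affine function of the codes of $(\xi_{i-1},\xi_{i-2})$.

On the products where $\xi_{i-1}$ starts with the accepting or rejecting state, prescribe instead the constant $1$ or $0$, respectively. Also prescribe $1$ on $\{1\}\times[0,1]$ and $0$ on $\{0\}\times[0,1]$. We now have affine functions $\phi_Q$ on finitely many disjoint compact rectangles $Q$. For a large integer $M$, the function $\min_Q(\phi_Q+M\operatorname{dist}_\infty(\cdot,Q))$ extends all of them. Let $\phi$ be its truncation to $[0,1]$. It is built from affine functions by sums, maxima and minima, so it is a difference of polyhedral functions. Take $2^q$ larger than the running time plus three. $\square$

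A *circuit* is a list of assignments $y_i=\max\{\alpha_i,\alpha_i'\}$, $i=1,\dots,p$, where $\alpha_i,\alpha_i'$ are rational affine functions of $(t,y_1,\dots,y_{i-1})$. It defines a map $Y:\mathbb R\to\mathbb R^p$. If the integer $c\ge1$ bounds the absolute values of the coefficients, then $Y$ is $(c+1)^p$-Lipschitz.

**Lemma 3.3** *From a circuit one can compute in polynomial time a polyhedral function $E$ such that*

$$E(t,y)\ge E(t,Y(t))+\|y-Y(t)\|_1\qquad\text{for all }(t,y).$$

*Proof* Put $\kappa_i:=(2c+1)^{p-i}$ and

$$D:=\max\{0,\ \max_i(\alpha_i-y_i),\ \max_i(\alpha_i'-y_i)\},\qquad E:=\sum_i\kappa_i(y_i+2D).$$

Let $\eta:=y-Y(t)$. Then $\eta_i\ge-D-c\sum_{j<i}|\eta_j|$, and therefore

$$\eta_i+2D\ge|\eta_i|-2c\sum_{j<i}|\eta_j|.$$

Multiply by $\kappa_i$ and sum. The result follows, since $\kappa_j-2c\sum_{i>j}\kappa_i=1$ and $D(t,Y(t))=0$. $\square$

We now use $t$ as a clock that switches between convex costs. A *schedule* consists of:

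- an integer $T$ and rationals $K,R>0$;
- disjoint arithmetic progressions $P_l\subset\{1,\dots,T\}$, each having a power of two as its number of terms and specified by three binary integers;
- for each $l$, a polyhedral function $g_l(u,v)$, where $v\in\mathbb R^{m-1}$.

Fix a rational $B$, of polynomial size, that bounds every $|g_l|$ on the cube $\|(u,v)\|_\infty\le R+T$. We say that $t$ lies in *window* $i\in P_l$ if $|t-i|<1/4$. In this case, set

$$\Gamma_t(u,w):=\max\big\{0,\ g_l(u,w+i\mathbf 1)+B\min\{1,3-16|t-i|\}\big\}.$$

If $t$ lies in no window, set $\Gamma_t:=0$.

**Proposition 3.1** *From a schedule one can compute in polynomial time a circuit $Y$, a polyhedral function $\Psi$ and a rational $\Lambda\ge K$ such that $Y$ is $\Lambda/2$-Lipschitz and, for some function $e$ and all $t\ge0$,*

$$\Psi(t,y,u,w)\ge e(t)+\Gamma_t(u,w)-K\sum_jw_j+\Lambda\|y-Y(t)\|_1. \tag{5}$$

*Equality holds if $y=Y(t)$ and $\|(u,w)\|_\infty\le R$.*

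*Proof* Let $Q$ be a progression with an even number of terms, with centre $c$ and lower half $Q'$. Then $\operatorname{dist}(t,Q)=\operatorname{dist}(c-|t-c|,Q')$. Thus, the distance to a progression with $2^r$ terms is computed by a circuit with $O(r+1)$ assignments.

Let $\Delta$ be the distance to $\{0,\dots,2^r-1\}$, where $r$ is minimal with $2^r>T$. Choose a circuit with coordinates $y_l$ and $y_o$ computing

$$\chi_l(t):=\max\{-1,\min\{1,3-16\operatorname{dist}(t,P_l)\}\},$$
$$o(t):=\min\big\{T,\ t-\tfrac12\Delta(t+\tfrac14)+\tfrac12\Delta(t-\tfrac14)\big\}.$$

We have $|o(t)|\le T$ for $t\ge0$, and $o(t)=i$ in window $i$. Also, $\chi_l(t)=-1$ outside the windows of $P_l$. Therefore, the polyhedral function

$$G(y,u,w):=\max\big\{0,\ \max_l\,[g_l(u,w+y_o\mathbf 1)+By_l]\big\}$$

satisfies $G(Y(t),u,w)\ge\Gamma_t(u,w)$, with equality when $\|(u,w)\|_\infty\le R$.

Let $L_Y$ and $L_G$ be Lipschitz constants of $Y$ and $G$. Put $\Lambda:=K+2L_Y$ and

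$$\Psi:=(\Lambda+L_G)E+G-K\sum_jw_j.$$

Lemma 3.3 gives (5) with $e(t):=(\Lambda+L_G)E(t,Y(t))$. $\square$

Given $A>1$, a rational Lipschitz constant $S\ge1$ of $\Psi$, and $u^0$ with $\|u^0\|_\infty\le R$, we shall use (4) with

$$\Phi(\tau,y,u,w):=-A\tau+\Psi(\tau/S,y,u,w)-e(0),\qquad x^0:=(0,Y(0),u^0,0). \tag{6}$$

We always write $t=\tau/S$. Note that $\Phi(x^0)=0$ and that $\Phi+A\tau$ is $1$-Lipschitz in $\tau$. Hence Lemma 3.1 applies.

## 4 The Outcome of the Multi-objective Proximal Method

Throughout this section, $\mathcal A$ is a fixed language in EXPTIME, and $\phi,a_i,q,a$ are those of Lemma 3.2.

**Theorem 4.1** *From a word $\omega$ and a rational $\theta\in\,]0,1/4]$ one can compute in polynomial time a cake instance with two groups whose basic run satisfies*

$$s_2(x^\infty)\ge1-\theta\quad\text{if }\omega\in\mathcal A,\qquad s_1(x^\infty)\ge1-\theta\quad\text{if }\omega\notin\mathcal A.$$

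*Consequently, deciding whether $s_2(x^\infty)>s_1(x^\infty)$ for a two-group instance is EXPTIME-complete.*

*Proof* Membership in EXPTIME follows from Proposition 2.1. We construct the instance in four steps. Here $w$ is a scalar.

*Step 1: a program for the recurrence.* Consider three kinds of instructions acting on registers $u_\nu$:

- clipping, $u_\nu\leftarrow\max\{u_\nu,0\}$;
- averaging, which replaces two registers by their mean;
- scaling, $u_\nu\leftarrow\alpha u_\nu+\beta$, with $\alpha,\beta$ rational.

To copy a register, set the target to zero, average, and double both registers. To add two registers, copy them, average the copies, and double. Maxima are obtained from $\max\{b,b'\}=b+\max\{b'-b,0\}$.

Hence a fixed program $\Pi$ changes $(u_1,u_2)=(a_{i-1},a_{i-2})$ into $(a_i,a_{i-1})$. Its scratch registers start at zero and are overwritten before use, so all values that occur are bounded independently of $\omega$ and $i$. Multiply all registers and all constants $\beta$ by a fixed small rational $c>0$, so that these values lie in $[-1,1]$. Let $u^0:=(ca_2,ca_1,0,\dots,0)$. After $2^q$ executions of $\Pi$, we have $u_1=ca$.

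*Step 2: instructions as constrained proximal steps.* An *elementary step* with cost $h$ starts from $(u,v)\in\mathbb R^r\times\mathbb R$ and sets $\bar\zeta:=(u,v+1)$. It moves to the minimizer of $h(\zeta)+\frac12\|\zeta-\bar\zeta\|^2$ among the points whose last coordinate is at most $v+1$.

We use the following steps, where $M>0$. The last column shows the registers involved, followed by $v$.

$$\begin{array}{lll}
\text{step}&h/M&\text{effect}\\\hline
\text{clip}&\max\{0,-u_\nu\}+|v|&(\eta,0)\to(\max\{\eta,0\},0)\\
\text{average}&|u_\nu-u_{\nu'}|+|v|&(\eta,\eta',0)\to(\frac{\eta+\eta'}2,\frac{\eta+\eta'}2,0)\\
\text{store}&|v-u_\nu+1|&(\eta,0)\to(1+\frac\eta2,\frac\eta2),\quad\eta\le2\\
\text{recall}&|u_\nu-2\alpha(v-1)-\beta|-(2|\alpha|+1)v&(1+\frac\eta2,\frac\eta2)\to(\alpha\eta+\beta,1+\frac\eta2)\\
\text{reset}&|v|&(\eta',1+\frac\eta2)\to(\eta',0),\quad\eta\ge-4
\end{array}$$

To verify the table, let $\zeta^+$ be the stated result. For recall, put $Z:=\{u_\nu=\alpha\eta+\beta,\ v=1+\eta/2\}$. For the other steps, put $Z:=\{h=0\}$. In each case, $\zeta^+$ is feasible and is the projection of $\bar\zeta$ onto the convex set $Z$. Also, $h\ge h(\zeta^+)+M\operatorname{dist}(\cdot,Z)$ on the feasible half-space. If $M\ge\|\bar\zeta-\zeta^+\|$, then every feasible $\zeta$ satisfies

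$$\langle\bar\zeta-\zeta^+,\zeta-\zeta^+\rangle\le M\operatorname{dist}(\zeta,Z)\le h(\zeta)-h(\zeta^+).$$

This is the optimality condition for $\zeta^+$.

Store, recall and reset together perform a scaling. Thus, $\Pi$ is a fixed sequence of $L$ elementary steps that starts and ends with $v=0$. Put

$$T:=2^qL+4,\qquad W:=6T/\theta,\qquad M:=3W.$$

Starting from $(u^0,0)$, execute $\Pi$ exactly $2^q$ times. Then scale $u_1$ by $-2(1-\theta)W/c$, and finally store $u_1$. These $T$ steps all satisfy $\|\bar\zeta-\zeta^+\|\le M$. Denote their results by $(u^k,v^k)$ and put $w^k:=v^k-k$. Then $w^k$ is nonincreasing, $\|(u^k,w^k)\|_\infty\le2W$, and

$$w^T=-T-(1-\theta)Wa. \tag{7}$$

For $k>T$, put $(u^k,w^k):=(u^T,w^T)$.

*Step 3: an autonomous sequence.* The step numbers split into $L$ progressions of $2^q$ terms and four singletons, on each of which the cost is a fixed function $h_l$. Apply Proposition 3.1 with $g_l:=h_l+v$, $K=2$ and $R=2W$. Define $\Phi$ by (6), with $A=S\ge W$. Consider the sequence $\tilde x^0:=x^0$,

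$$\tilde x^{k}:=\operatorname{argmin}\big\{\Phi(x)+w+\tfrac12\|x-\tilde x^{k-1}\|^2:\ w\le\tilde w^{k-1}\big\}. \tag{8}$$

Optimality in $\tau$ gives $|\tau^k-\tau^{k-1}-S|\le1$. Since $S\ge8T$, we obtain $|t^k-k|\le1/8$ for $k\le T$, and $t^k\ge T+1/4$ for $k>T$.

We claim that $\tilde x^k=(\tau^k,Y(t^k),u^k,w^k)$. Assume this for $k-1$, and fix $\tau=\tau^k$ in (8). By (5), the objective is bounded below, up to a constant, by

$$\Big[\Lambda\|y-Y(t^k)\|_1+\tfrac12\|y-Y(t^{k-1})\|^2\Big]+\Big[H(u,w)+\tfrac12\|(u,w)-(u^{k-1},w^{k-1})\|^2\Big].$$

Here $H(u,w)=h_l(u,w+k)$ if $k\in P_l$, and $H(u,w)=-w$ if $k>T$. Equality holds when $y=Y(t^k)$ and $\|(u,w)\|_\infty\le R$.

The first bracket is minimized at $Y(t^k)$, because $\|Y(t^k)-Y(t^{k-1})\|\le\Lambda$. Under the constraint $w\le w^{k-1}$, the second is minimized at $(u^k,w^k)$. This is clear for $k>T$. For $k\le T$, the substitution $v=w+k$ turns the problem into the $k$th elementary step. The lower bound is attained at this point, which proves the claim.

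Write $\Delta x:=\tilde x^k-\tilde x^{k-1}$. Comparison with $\tilde x^{k-1}$ in (8) gives

$$\Phi(\tilde x^{k-1})-\Phi(\tilde x^k)\ge\tfrac12\|\Delta x\|^2-|\Delta w|\ge\tfrac12(S-1)^2-\tfrac12\ge1.$$

As $\Phi$ is $2S$-Lipschitz, the first inequality also gives $\|\Delta x\|\le6S$. Therefore,

$$1\le\Phi(\tilde x^{k-1})-\Phi(\tilde x^k)\le12S^2. \tag{9}$$

*Step 4: the basic run.* Define $F$ by (4), with $V:=48TS^2/\theta$. All data are computable in polynomial time.

We have $x^k=\tilde x^k$ as long as these points are unsaturated. Indeed, suppose that $x^{k-1}=\tilde x^{k-1}$ and $\tilde x^k$ are unsaturated. By (9) and Lemma 3.1,

$$\tilde x^k\in\Omega_{k-1}\subset\{w\le w^{k-1}\}.$$

Moreover, $f_1+f_2\ge\Phi+w$, with equality at $\tilde x^k$. Hence $\tilde x^k$ solves (2).

For $k\le T$, (7) and (9) give $-\Phi(\tilde x^k)/V\le\theta/4$ and $-w^k/W\le\theta/6+1-\theta$. These points are therefore unsaturated. If $a=1$, then $s_2(x^T)\ge1-\theta$.

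If $a=0$, then $-w^k/W=\theta/6$ for all $k\ge T$. Meanwhile, $-\Phi(\tilde x^k)/V$ grows by increments between $1/V$ and $\theta/4$. When it first reaches $1-\theta$, it is below $1-3\theta/4$. All points up to that time are unsaturated, so $s_1$ reaches $1-\theta$. Since shares never decrease, the theorem follows. $\square$

**Corollary 4.1** *Fix $\epsilon\in[0,1[$. Given a two-group instance, it is EXPTIME-hard to compute a point $\hat x$ with*

$$\|\hat x-x^\infty\|\le\epsilon\|x^0-x^\infty\|. \tag{10}$$

*Proof* Use the instance above with a fixed $\theta<(1-\epsilon)/80$. If $a=0$, then $\Phi(x^\infty)\le-(1-\theta)V$. Since $\Phi$ is $2S$-Lipschitz, $\|x^\infty-x^0\|\ge V/(4S)$.

If $a=1$, then $f_1(x^\infty)\ge-\theta V$. Obtain $x$ from $x^0$ by setting

$$w=f_2(x^\infty),\qquad\tau=\frac{\theta V+SW}{S-1}.$$

Then $\Phi(x)\le-\theta V$, and (4) gives $F(x)\preceq F(x^\infty)$. Since $V\ge SW/\theta$, we have $\|x-x^0\|\le5\theta V/S$. By Proposition 2.1, $\|x^\infty-x^0\|\le10\theta V/S$.

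Under (10), $\|\hat x-x^0\|$ is thus at least $(1-\epsilon)V/(4S)$ in the first case and at most $20\theta V/S$ in the second. This determines $a$. $\square$

### 4.1 Inexact and Adaptive Case

The preceding construction depends on exact steps of a known length. We now remove this dependence by keeping all the data in vetoes.

Given $\delta\in\,]0,1]$, call a run of (1) *$\delta$-admissible* if, for every $k$,

$$z_1^k\ge\delta,\qquad\delta\le\gamma_k\le1/\delta,\qquad0\le\varepsilon_k\le1/\delta,$$

and the proximal distance, which may change with $k$, satisfies

$$\langle\nabla_1d(x,x'),x-x'\rangle\ge\delta\|x-x'\|^2,\qquad\|\nabla_1d(x,x')\|\le\|x-x'\|/\delta.$$

All these data, and the solution of (1) that is selected, may depend arbitrarily on the past.

**Theorem 4.2** *From a word $\omega$ and rationals $\theta\in\,]0,1/4]$ and $\delta\in\,]0,1/8]$ one can compute in polynomial time a cake instance with four groups such that every $\delta$-admissible run satisfies, for all large $k$,*

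$$s_2(x^k)\ge1-\theta\quad\text{if }\omega\in\mathcal A,\qquad s_1(x^k)\ge1-\theta\quad\text{if }\omega\notin\mathcal A.$$

*Distinguishing four-group instances with the first property from those with the second is EXPTIME-complete.*

*Proof* The basic run is $\delta$-admissible, so the upper bound follows from Proposition 2.1. In the construction there is no variable $u$, and $w=(w_2,w_3,w_4)$. Put

$$A:=1+3\delta^{-2},\qquad K:=9\delta^{-7},\qquad T:=3\cdot2^q+3,\qquad R:=W:=6T/\theta.$$

Let $j(i):=2+(i\bmod3)$. Put $b_i:=a_i$ for $i<T$, and $b_T:=-(1-\theta)Wa$. Window $i$ will set $w_{j(i)}$ equal to $b_i-i$.

*Step 1: the schedule.* For window $i$, write $j=j(i)$, $j'=j(i-1)$ and $j''=j(i-2)$. Define

$$\psi(v):=\begin{cases}a_i,&i=1,2,\\ \phi(v_{j'}-1,v_{j''}-2),&3\le i<T,\\ -(1-\theta)W(v_{j'}-1),&i=T.\end{cases}$$

Write $\psi=\psi^+-\psi^-$, where $\psi^\pm$ are polyhedral functions of $(v_{j'},v_{j''})$. Assign to window $i$ the cost

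$$g(v):=2K\max\{v_j+\psi^-(v),\ \psi^+(v)\}-K'(v_{j'}+v_{j''}).$$

Here $K'$ is a Lipschitz constant of the first term, so $g$ is nonincreasing in $v_{j'}$ and $v_{j''}$. This schedule consists of three progressions of $2^q$ terms and three singletons. Define $\Phi$ and $F$ by (6) and (4), with

$$S\ge12\delta^{-4},\qquad V:=4(A+1)S(T+1)/\theta.$$

*Step 2: the effect of a window.* Let $\bar w\in[-W,0]^3$. Call $\bar w$ *ready* for window $i$ if $\bar w_j\ge b_i-i$ and $\psi(\bar w+i\mathbf 1)=b_i$. Suppose that $t\ge0$ lies in no window, or in a window for which $\bar w$ is ready. We claim that some $\hat w\preceq\bar w$ satisfies

$$\Phi(St,y,w)\ge\Phi(St,Y(t),\hat w)+K\|(y,w)-(Y(t),\hat w)\|_1 \tag{11}$$

for all $y$ and all $w\preceq\bar w$. We call $\hat w$ the *update* of $\bar w$ at $t$.

Outside the windows, (5) gives (11) with $\hat w=\bar w$.

In window $i$, consider the function $\Gamma_t(w)-K\sum w_j$. Raising $w_{j'}$ and $w_{j''}$ to $\bar w_{j'}$ and $\bar w_{j''}$ lowers it at rate at least $K$. With these two coordinates fixed,

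$$\Gamma_t=\max\{0,\ C+2K\max\{w_j,b_i-i\}\}$$

for a constant $C$. Our function therefore has slope $-K$ in $w_j$ up to some point $\beta\ge b_i-i$, and slope $K$ after it. If $|t-i|\le1/8$, then $\beta=b_i-i$, by the choice of $B$.

Let $\hat w$ be $\bar w$ with its $j$th coordinate replaced by $\min\{\beta,\bar w_j\}$. Since $\hat w\in[-W,0]^3$, inequality (5) and its equality case give (11).

Now let $0=t^0\le t^1\le\cdots$ have increments at most $1/4$. Let $w^0=0$, and let $w^{k+1}$ be the update of $w^k$ at $t^{k+1}$. The sequence $t^k$ cannot pass $[i-1/8,i+1/8]$ without landing in it. So, if the vector is ready on entering window $i$, it stays ready there and leaves with $w_{j(i)}=b_i-i$.

We have $b_i-i\le0$, and $b_i-i\le b_{i-3}-(i-3)$ for $i>3$. Induction on $i$ therefore shows that the vector is ready for every window it enters. In particular, all updates are defined and

$$-\sum_jw_j^k/W\le\theta/2+(1-\theta)a. \tag{12}$$

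Moreover, $w_2^k=-T-(1-\theta)Wa$ once $t^k\ge T-1/8$.

*Step 3: one iteration.* Consider a $\delta$-admissible run. Suppose that $x^k$ is unsaturated, that $y^k=Y(t^k)$, and that $w^k$ arises from the successive updates of Step 2. Then (11) holds with $t=t^k$ and $\hat w=\bar w=w^k$. These assumptions are satisfied for $k=0$.

For any $x$ with $w\preceq w^k$, put $\sigma:=\tau-\tau^k$ and $r:=\|(y,w)-(y^k,w^k)\|_1$. By (11) and the Lipschitz bound in $\tau$,

$$\Phi(x^k)-\Phi(x)\le A\sigma+|\sigma|-Kr. \tag{13}$$

Take $x=x^{k+1}$, which satisfies $\tilde F(x^{k+1})\preceq F(x^k)=\tilde F(x^k)$. The left-hand side of (13) is then nonnegative. Hence $\sigma\ge0$ and $r\le(A+1)\sigma/K\le\sigma$. Thus, $\Delta x:=x^{k+1}-x^k$ satisfies $\|\Delta x\|\le2\sigma$. Since $\delta K\ge1$, we also have

$$\langle F(x^k)-F(x^{k+1}),z^k\rangle\le z_1^k\big((A+1)\sigma-Kr\big)+r\le(A+1)\|\Delta x\|.$$

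By (1), $x^{k+1}$ minimizes $\langle F(\cdot),z^k\rangle+\langle\rho,\cdot\rangle$ on $\Omega_k$, for a vector $\rho$ with

$$\langle\rho,\Delta x\rangle\ge2\delta^2\|\Delta x\|^2-\delta^{-1}\|\Delta x\|,\qquad\|\rho\|\le2\delta^{-2}\|\Delta x\|+\delta^{-1}. \tag{14}$$

Comparison with $x^k$ gives $\langle\rho,\Delta x\rangle\le(A+1)\|\Delta x\|$. Therefore,

$$\|\Delta x\|\le3\delta^{-4},\qquad\|\rho\|\le7\delta^{-6},\qquad0\le t^{k+1}-t^k\le1/4.$$

Let $\hat w$ be the update of $w^k$ at $t^{k+1}$, and put $\hat x:=(\tau^{k+1},Y(t^{k+1}),\hat w)$. By (11), $\Phi(\hat x)\le\Phi(x^{k+1})\le\Phi(x^k)$. Applying (11) to $(y^k,w^k)$, and (13) to $\hat x$, we get

$$(A-1)\sigma\le\Phi(x^k)-\Phi(\hat x)\le(A+1)\sigma. \tag{15}$$

Assume that $\hat x$ is unsaturated; this will be checked in Step 4. Then $F(\hat x)=\tilde F(\hat x)$ and $\hat x\in\Omega_k$. Using $F\succeq\tilde F$ and (11), we obtain

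$$0\ge\langle F(x^{k+1})-F(\hat x),z^k\rangle+\langle\rho,x^{k+1}-\hat x\rangle\ge(\delta K-1-\|\rho\|)\,\|x^{k+1}-\hat x\|_1.$$

The coefficient on the right is positive. Thus, $x^{k+1}=\hat x$, and our assumptions hold for $k+1$.

A small increase of $\tau$ keeps $\hat x$ in $\Omega_k$ and lowers $\langle F,z^k\rangle$ at rate at least $\delta(A-1)=3/\delta$. Minimality forces $\|\rho\|\ge3/\delta$. By (14), $\|\Delta x\|\ge\delta$, and so

$$\sigma\ge\delta/2. \tag{16}$$

*Step 4: conclusion.* While $t^{k+1}\le T+1$, summing (15) gives $-\Phi(\hat x)/V\le\theta/4$. Together with (12), this shows that $\hat x$ is unsaturated. By (16), the run reaches $|t^k-T|\le1/8$. If $a=1$, then $s_2(x^k)\ge1-\theta$ at that time.

Let $a=0$. As long as $s_1(x^k)<1-\theta$, inequality (15) and $\sigma\le S$ give $-\Phi(\hat x)/V<1-3\theta/4$. By (12), $\hat x$ is again unsaturated. By (15) and (16), each such iteration raises $s_1$ by a fixed positive amount. Hence $s_1$ reaches $1-\theta$. Shares never decrease, and the proof is complete. $\square$

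### 4.2 Scalar Case

The following consequence of classical estimates shows that two is the smallest number of groups for which Corollary 4.1 holds.

**Proposition 4.1** *For $m=1$ and rational $\epsilon>0$, a point satisfying (10) can be computed in time polynomial in the size of the input and $1/\epsilon$.*

*Proof* Let $J_h$ be the proximal map of $hf_1$. Since $J_1x^k\in\Omega_k$, we have $x^k=J_1^kx^0$. By Proposition 2.1, $x^k=x^\infty$ for $k\ge2^q$, where now $q:=P(N)$. Put $D:=\|x^0-x^\infty\|$.

The subgradient $x^{k-1}-x^k\in\partial f_1(x^k)$ has norm at most $D/k$ [19]. Kobayashi's inequality [20,21] states, in particular, that

$$\|J_h^Mx-J_1^{hM}x\|\le\|g\|\sqrt{Mh^2+Mh}$$

for $g\in\partial f_1(x)$ and positive integers $h,M$. Together, these give

$$\|J_h^Mx^{hM}-x^{2hM}\|\le D\sqrt{2/M}.$$

Set $\hat x_0:=x^M$ and $\hat x_{i+1}:=J_{2^i}^M\hat x_i$. Since proximal maps are nonexpansive, $\|\hat x_q-x^\infty\|\le qD\sqrt{2/M}$. Choose $M:=\lceil2q^2/\epsilon^2\rceil$. The computation requires $(q+1)M$ convex quadratic programs, whose sizes remain polynomial by the argument of Proposition 2.1. $\square$

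## 5 Consequences for the Group Dynamic of Distributive Justice

For a cake instance, the static problem is trivial. Every division of the cake is feasible, and a point giving equal shares is found by one linear program. The basic run is also unobjectionable at each stage. No group ever loses, and (2) gives

$$\langle F(x^k)-F(x^{k+1}),z^k\rangle\ge2\gamma_kd(x^{k+1},x^k),$$

so every change is worthwhile in the sense of [1, Sect. 6]. Nevertheless, on the instances of Theorem 4.1 one group takes nearly everything, and no polynomial-time procedure can always tell which.

The reason is that a veto records the level $f_j(x^k)$ exactly and enforces it in the next period. In the recall step, this record is used to amplify a small difference. If the improving sets are removed, (2) becomes the scalar proximal method for $\sum_jf_j$. That iteration is nonexpansive, and Proposition 4.1 approximates its limit.

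The model of [1] allows the institution to revise the weights and the resistance to change in every period. Theorem 4.2 shows that, within any prescribed bounds, this freedom may have no influence on the winner. On its instances, even predicting the winner of an admissible run of one's own choosing is EXPTIME-hard.

## 6 Conclusions

We have shown that, for polyhedral objectives, a rough prediction of the outcome of the multi-objective proximal method is EXPTIME-hard with two groups. With four groups, the same holds uniformly over inexact and adaptive runs.

These are worst-case results. The dimension grows with the input, the coefficients and the ratio of the stakes can be exponentially large, and the instance in Theorem 4.2 depends on $\delta$. The errors covered by that theorem are those allowed in (1), namely errors in the subgradient inclusion. Rounding of the iterates is not covered, since they may carry exponentially many significant digits; robustness to perturbations of the state is studied, for other dynamical systems, in [22]. We have not determined the complexity in fixed dimension, or whether Theorem 4.2 holds with two or three groups.
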